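# Adding Gumbel-Max Sketches: Optimal Merging, and Exact Graph Embeddings in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gumbel-Max sketch consists of $k$ coordinated samples from a nonnegative vector. FastGM computes it quickly when the vector is written down. In streams and in graph embedding, however, the vector is a sum of other vectors and is too expensive to write down, and Gumbel-Max sketches cannot be added. We determine the cost of overcoming this. Our summary, *SumGM*, is closed under nonnegative linear combinations and loses no accuracy with repeated use. It yields $k$ independent samples with the correct distribution, each equal to the true Gumbel-Max variable with probability $1-\epsilon$, up to an error $\delta$ that costs only logarithmic factors. Adding $d$ summaries takes time $\tilde O(d+\frac k\epsilon\min\{\sqrt d,\frac1\epsilon\})$, and we prove a matching lower bound. Consequently, the $r$-step random-walk distributions of all $n$ nodes of an $m$-edge graph can be sketched in time $\tilde O(r(m+nk/\epsilon^2))$. A second algorithm, *ExactGM*, returns the true Gumbel-Max sketches of all these distributions in time $\tilde O(rk\,m^{3/4}n^{1/2})$. On sparse graphs this is $n^{5/4}$ per register and step, although the distributions may have $n^2$ positive entries.

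## 1 Introduction

The Gumbel-Max Trick samples from a nonnegative vector $v$ by returning the index that maximizes $v_i/E_i$, where the $E_i$ are independent unit exponentials. When different vectors share the $E_i$, similar vectors tend to return the same index. Repeating this $k$ times gives the *Gumbel-Max sketch*. Qi et al. [1] introduced FastGM, which computes the sketch in time $O(k\ln k+n^+)$ from a list of the $n^+$ positive entries. Two of their motivating applications do not supply such a list.

**Similarity estimation.** Histograms are often built from a stream of increments [7], or by adding histograms held at different sites. An entry is then known only after all of its contributions have been seen. Streams are the future work named in [1].

**Graph embedding.** High-order proximities are rows of powers of a transition matrix. Each row is a weighted sum of the lower-order rows of the node's neighbors, and after a few steps the rows are dense. NodeSketch [6] avoids forming them by sketching histograms of the neighbors' sketches. The result is not the Gumbel-Max sketch of the high-order row [8].

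Both applications need the sketch of a sum. We store the large entries of a randomly rescaled vector in counters, together with a random sample of the mass that the counters have lost. The samples make merging cheap. They also let us replace the unknown error of a counter by noise that reveals nothing about the element's identity, which removes the bias from the output. Our contributions are as follows.

- SumGM merges $d$ summaries in time $\tilde O(d+\frac k\epsilon\min\{\sqrt d,\frac1\epsilon\})$, with no accumulation of error (Theorem 1).
- This is optimal up to logarithmic factors in each of $d$, $k$ and $\epsilon$ (Theorem 2).
- For streams of increments we obtain the optimal space $\tilde\Theta(k/\epsilon)$ with polylogarithmic amortized update time. For graphs and constant $\epsilon$, each propagation step takes time nearly linear in the input plus the output.
- ExactGM computes the sketches that FastGM would produce from the dense proximity matrix, without forming that matrix (Theorem 3). We know of no earlier subquadratic algorithm for this task.

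Section 2 reviews earlier work, and Section 3 states the problem and the theorems. Section 4 develops the two methods. Section 5 proves the lower bound and treats the two applications, and Section 6 lists open questions.

## 2 Related Work

### 2.1 Jaccard Similarity Estimation

Moulton and Jiang [3] identified the collision probability of Gumbel-Max variables. FastGM [1], ProbMinHash [4] and DartMinHash [5] compute many consistent samples of an explicit vector. The journal version of FastGM [2] treats streams and merging for *unions*, where each object has a fixed weight and repetitions are ignored. It does not add weights.

Sampling from a sum by finding heavy entries of a randomly rescaled vector is the method of precision sampling [15]. Cohen, Pagh and Woodruff [9] use it to obtain composable sketches for sampling without replacement. Perfect samplers [10, 11] remove its bias by duplicating each coordinate many times, and they support deletions, which we do not. Our use of Poisson processes is a limiting form of that duplication.

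We also use the counters of Misra and Gries [12], their mergeability [13], and their tail guarantee [14]. Our scores use memorylessness in the way that counting samples do [16]. A $\sqrt d/\epsilon$ trade-off is known in distributed counting [19, 20], and the anticoncentration step in our lower bound is in the spirit of [20].

### 2.2 Graph Embedding

For unweighted neighborhoods, minima propagate exactly along edges [21]. For walk counts, the closest work is Kutzkov's COLOGNE and LoNe Sampler [8]. These rescale the nodes by shared random numbers and propagate counter summaries, at a cost of $O(rm\log n)$ per register. A node receives a sample when some entry crosses a threshold. Our counters follow that idea.

With more counters, the techniques of [8, 9] find near-maximizers in time $\tilde O(dk/\epsilon)$ per sum, or $\tilde O(rmk/\epsilon)$ for a graph. They do not guarantee that these have the correct distribution. To get every node right one needs $\epsilon\lesssim1/n$, which is no faster than computing all rows in time $O(rmn)$.

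Our samples are propagated in the manner of random-walk fingerprints [17] and of Cohen and Lewis's sampling from matrix products [22]. ExactGM adapts the combination of backward propagation and forward walks of Lofgren, Banerjee and Goel [18].

## 3 Problem Formulation

Let $E_{ij}$, for $i\in[n]$ and $j\in[k]$, be independent unit exponentials shared by all vectors. For a nonzero vector $v\ge0$, register $j$ of its sketch is
$$s_j(v)=\arg\max_i\ v_i/E_{ij}.$$
The probability that $s_j(u)=s_j(v)$ is the probability Jaccard similarity [3]:
$$\mathcal J(u,v)=\sum_{i:\,u_iv_i>0}\frac1{1+c_i},\qquad c_i=\sum_{l\ne i}\max\Big\{\frac{u_l}{u_i},\frac{v_l}{v_i}\Big\}.$$
Call $i$ an *$\epsilon$-winner* of $v$ in register $j$ if $v_i/E_{ij}\ge(1-\epsilon)\max_l v_l/E_{lj}$.

**Definition.** A random tuple $(\tilde s_1,\dots,\tilde s_k)$ is an *$(\epsilon,\delta)$-sketch* of $v$ if:

- **(P1)** its law is within total variation distance $\delta$ of $k$ independent samples from $v/\|v\|_1$;
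- **(P2)** with probability at least $1-\delta$, every $\tilde s_j$ is an $\epsilon$-winner of $v$ in register $j$.

**Lemma 1.** *Fix a register and $0<\epsilon<1$. With probability at most $\mathcal J(u,v)/(1-\epsilon)$, some element is an $\epsilon$-winner of both $u$ and $v$. With probability at least $(1-\epsilon)\mathcal J(u,v)$, some element is the only $\epsilon$-winner of both. In particular, $v$ has two or more $\epsilon$-winners with probability at most $\epsilon$.*

*Proof.* Integrating over $E_{ij}$ gives
$$\Pr\big[E_{lj}\ge tE_{ij}\max\{u_l/u_i,v_l/v_i\}\text{ for all }l\ne i\big]=\frac1{1+tc_i}.$$
For the first claim, take $t=1-\epsilon$ and sum over $i$. For the second, take $t=1/(1-\epsilon)$, for which the events are disjoint. The last claim is the second with $u=v$. ∎

Thus $\Pr[\tilde s_j\ne s_j(v)]\le\epsilon+\delta$. Moreover, except with probability $2\delta$, the number of registers on which $(\epsilon,\delta)$-sketches of $u$ and $v$ agree lies between two binomial variables. Their success probabilities lie in $[(1-\epsilon)\mathcal J,\ \mathcal J/(1-\epsilon)]$, so Chernoff bounds apply with a *relative* bias of $O(\epsilon)$.

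**Model.** As is usual for these sketches, real arithmetic, a fully random hash function and draws from standard distributions cost constant time. Inputs and sequences of operations are fixed independently of the randomness, and running times are expectations. The notation $\tilde O$ hides polylogarithmic factors in the size parameters and in $1/\delta$. The upper bounds count words and the lower bound counts bits. When comparing them, we charge a word as polylogarithmically many bits and do not analyze rounding.

**Theorem 1.** *Let $0<\epsilon,\delta\le\frac12$ and $L=\lceil C\ln(2nk/\delta)\rceil$, where $C$ is a large constant. For every integer $B>2L^2$ there is a summary of $O(B+K)$ words, where*
$$K=\tilde O\Big(\frac k\epsilon+\frac k{\epsilon^2}\min\Big\{1,\frac kB\Big\}\Big),$$
*with the following properties.*

1. *An explicit vector with $n^+$ positive entries is summarized in time $\tilde O(n^++K)$.*
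2. *Summaries of $v^1,\dots,v^d$ and coefficients $c_t\ge0$ give a summary of $\sum_tc_tv^t$ in time $O(dB+K)$.*
3. *After any sequence of these operations, in which summaries may be reused, each summary of a nonzero vector decodes to an $(\epsilon,\delta)$-sketch in time $\tilde O(B+K)$.*

*For each $d$, a suitable $B$ makes the time in item 2 equal to $\tilde O(d+\frac k\epsilon\min\{\sqrt d,\frac1\epsilon\})$.*

**Theorem 2.** *Let $\epsilon\le10^{-3}$ and $n>k/\epsilon$. Suppose that each of $d$ vectors in $\{0,1\}^n$ is stored separately as a bit string of any length. The strings may depend on shared randomness that includes the $E_{ij}$. A merge procedure adaptively reads at most $T$ of their bits in expectation, and the strings are then discarded. Afterwards a vector $y\ge0$ is revealed and $k$ registers are output.*

*Suppose that, on every input, at most $\epsilon k$ registers in expectation differ from the Gumbel-Max sketch of the sum of all $d+1$ vectors. Then*
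$$T=\Omega\Big(\frac k\epsilon\min\Big\{\sqrt d,\frac1\epsilon\Big\}\Big).$$

Reading the coefficients already takes time $d$, so the merge time in Theorem 1 is optimal up to logarithmic factors. The lower bound does not use (P1).

A *sum network* is a directed acyclic graph without isolated nodes. Each sink holds a standard basis vector. Every other node holds a nonzero, nonnegative combination of the vectors at its out-neighbors.

**Theorem 3.** *Consider a sum network with $W$ edges and depth $r$, in which $q$ nodes are designated. With probability at least $1-\delta$, ExactGM returns $s_1,\dots,s_k$ exactly for all designated nodes. Its running time is*
$$\tilde O\big(k\,(W+W^{3/4}q^{1/2}r^{1/4})\big).$$

## 4 Our Method

### 4.1 Basic Idea

Take $u=(10,0,9)$ and $v=(0,10,9)$, and suppose that the three exponentials of a register are nearly equal. Element 1 wins for $u$ and element 2 wins for $v$, but element 3 wins for $u+v$. A summary must therefore remember something about the losers, and it cannot remember all of them. This raises two questions.

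**Question 1.** How can the forgotten mass be controlled through arbitrarily many sums?

**Question 2.** How can inexact comparisons give samples with the correct distribution?

For the first, we keep the forgotten mass *flat*, a property that sums preserve. For the second, we use the fact that in the balls-and-bins view of FastGM, the arrival times of the balls are independent of the elements that threw them. Any rule that sees only noisy arrival times, with noise that ignores the elements, therefore samples correctly.

### 4.2 A Building Block: Heads and Flat Residuals

Call a vector $\rho\ge0$ *flat* if $\|\rho\|_\infty\le\|\rho\|_1/B$. A nonnegative combination of flat vectors is flat, because $\|\cdot\|_\infty$ is subadditive and $\|\cdot\|_1$ is additive on nonnegative vectors.

To *trim* a vector $h'\ge0$, let $\theta$ be its $B$-th largest entry, or $0$ if it has fewer than $B$ positive entries. Write $h'=h+\ell$, where
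$$h_i=\max\{h'_i-\theta,0\},\qquad \ell_i=\min\{h'_i,\theta\}.$$
Then $h$ has fewer than $B$ positive entries and $\ell$ is flat.

**Lemma 2.** *Suppose that $0\le\rho\le w$, that $\rho$ is flat, and that $\sum_i\min\{w_i,1\}\le A<B$. Then $\|\rho\|_1\le A$ and $\|\rho\|_\infty\le A/B$.*

*Proof.* Let $\Delta=\|\rho\|_\infty$. Then
$$B\Delta\le\|\rho\|_1\le\sum_i\min\{w_i,\Delta\}\le A\max\{1,\Delta\}.$$
Since $A<B$, this forces $\Delta<1$, and both bounds follow. ∎

The lemma involves only the final vector $w$ and not the way it was assembled. This is why errors will not accumulate.

### 4.3 Our Method SumGM

**Balls and bins.** Each element $i$ owns a unit-rate Poisson process of *balls* on $(0,\infty)$. Ball $b$ has a position $x_b$ and falls in a uniformly random bin in $[k]$. Let $E_{ij}$ be $1/k$ times the position of the first ball of $i$ in bin $j$. These variables are independent unit exponentials.

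The balls of $i$ in the *cell* $[c,c+1)$ are generated from the hash value of $(i,c)$. A ball is *live* if $x_b<4kL$. The algorithm uses only live balls and generates at most $L$ balls of any cell. Define
$$F_i=\sum_{b\text{ of }i:\ x_b<1}\frac1{x_b}\ +\ L\sum_{c=1}^{4kL-1}\frac1c .$$
This depends on a single cell. If no cell holds more than $L$ balls, then the sum of $1/x_b$ over all live balls of $i$ is at most $F_i$.

**Parameters.** Set
$$A=2L^2,\qquad \eta=\frac{kA}B,\qquad \lambda=100L^3\Big(\frac1\epsilon+\frac{\min\{1,\eta\}}{\epsilon^2}\Big),$$
$$K=\lceil2\lambda kA+L\rceil,\qquad M=\lceil2\lambda\eta+4L\rceil .$$

**The summary.** We maintain a decomposition $v_iF_i=h_i+\rho_i$. The *head* $h\ge0$ has fewer than $B$ positive entries, and the *residual* $\rho\ge0$ is flat. The summary stores $\|v\|_1$, $h$, $\|\rho\|_1$, and a list of $K$ independent samples from $\rho/\|\rho\|_1$, which is empty if $\rho=0$. The residual itself is not stored.

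For an explicit vector, we trim $(v_iF_i)_i$ and sample from the flat part.

**• Merge Module.** Given summaries of $v^1,\dots,v^d$ and coefficients $c_t$:

- **Step 1.** Trim $\sum_tc_th^t$ into $h+\ell$. The new residual is $\rho=\ell+\sum_tc_t\rho^t$. Compute $\|\rho\|_1$ and $\|v\|_1$ by linearity.
- **Step 2.** For each $p\in[K]$ independently, choose one of $\ell,c_1\rho^1,\dots,c_d\rho^d$ with probability proportional to its mass. If $\ell$ is chosen, draw sample $p$ from it. If $c_t\rho^t$ is chosen, copy the $p$-th sample of summary $t$.

The new residual is flat. Given the balls, all heads and residuals are deterministic, and by induction each stored sample has law $\rho/\|\rho\|_1$. The $p$-th samples of all summaries depend only on the coins used for index $p$. Hence the $K$ samples of any one summary are independent given the balls, even when its inputs share ancestors.

**• Decode Module.** Rescale so that $\|v\|_1=1$. A ball $b$ of element $i$ has *height* $z_b=kv_i/x_b$. This splits into a known part and an unknown part:
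$$z_b=z_b^h+z_b^\rho,\qquad z_b^h=\frac{kh_i}{x_bF_i},\qquad z_b^\rho=\frac{k\rho_i}{x_bF_i}.$$

- **Step 1.** Draw $Q\sim\mathrm{Poisson}(\lambda k\|\rho\|_1)$ and take the first $Q$ stored samples. A sample equal to $i$ casts a *vote* for the live ball $b$ of $i$ with probability $1/(x_bF_i)$, and casts no vote with the remaining probability. Let $N_b$ be the number of votes for $b$.
- **Step 2.** The *candidates* are the live balls with $N_b\ge1$ or $z_b^h\ge1/(8L)$.
- **Step 3.** For each candidate, draw $\Gamma$ from the gamma distribution with shape $M-N_b$ and rate $\lambda$. Its *score* is
$$Y_b=\begin{cases}z_b^h-\Gamma+M/\lambda,&\Gamma\le z_b^h,\\[2pt] \big(N_b+\mathrm{Binomial}(M-N_b-1,\ z_b^h/\Gamma)\big)/\lambda,&\Gamma>z_b^h.\end{cases}$$
- **Step 4.** Let $\tilde s_j$ be the owner of the candidate with the highest score in bin $j$, breaking ties uniformly at random.

If $Q>K$, if some $N_b\ge M$, or if a bin has no candidate, the output is arbitrary.

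To cast a vote quickly, choose a term of $F_i$ with probability proportional to its size, viewing the second sum as $L$ slots of size $1/c$ for each cell $c$. A term $1/x_b$ votes for $b$. Slot $p$ of cell $c$ votes for the $p$-th ball $b$ of that cell, if there is one, with probability $c/x_b$.

### 4.4 Correctness and Complexity

Fix the vector being decoded, with $\|v\|_1=1$. In bin $j$, the values $1/z_b$ of the balls of $i$ form a Poisson process of rate $v_i$. By superposition we obtain:

> **(★)** In each bin, the values $1/z_b$ form a unit-rate Poisson process. The owners of the balls are independent samples from $v$, independent of the heights. Different bins are independent.

The greatest height in bin $j$ is $\max_iv_i/E_{ij}$.

**A good event.** Let $\mathcal G$ be the event that the following three conditions hold.

- **(G1)** Every cell of live balls holds at most $L$ balls.
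- **(G2)** Every bin holds a ball of height at least $1/L$.
- **(G3)** $\sum_i\min\{v_iF_i,1\}\le A$.

Condition (G1) fails with probability at most $4nkL\cdot e\,2^{-L}$. By (★), condition (G2) fails with probability at most $ke^{-L}$.

For (G3), the second sum in $F_i$, including its factor $L$, is at most $L^2$. So the left side of (G3) is at most $L^2+S$, where $S$ is the sum of $\min\{v_i/x_b,1\}$ over all balls with $x_b<1$. We have
$$\mathbb ES=\sum_iv_i\big(1+\ln(1/v_i)\big)\le1+\ln n\le L .$$
The terms of $S$ lie in $[0,1]$, so the exponential formula for Poisson processes gives $\mathbb Ee^S\le e^{2\mathbb ES}$. Thus $\Pr[S\ge3L]\le e^{-L}$, and $L^2+3L\le A$.

On $\mathcal G$, Lemma 2 gives $\|\rho\|_1\le A$ and $\|\rho\|_\infty\le A/B$. Since $x_bF_i\ge1$, every live ball has $z_b^\rho\le\eta$.

**The scores ignore the owners.** Give every ball an independent Poisson process $\Pi_b$ of rate $\lambda$. Let $\tau_b$ be the smaller of $z_b$ and the time of the $M$-th arrival of $\Pi_b$. Define the *ideal score*
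$$Y_b^\circ=z_b-\tau_b+\Pi_b(\tau_b)/\lambda .$$
Given the balls, the ideal scores are independent, and the law of $Y_b^\circ$ depends only on $z_b$.

**Lemma 3.** *The processes $\Pi_b$ can be coupled with the decoder so that, on $\mathcal G$, every candidate has $Y_b=Y_b^\circ$, provided that $Q\le K$ and all $N_b<M$.*

*Proof.* Condition on balls satisfying $\mathcal G$, and extend the stored samples to an infinite independent sequence. By Poisson splitting, the $N_b$ are independent Poisson variables with means
$$\lambda k\rho_i/(x_bF_i)=\lambda z_b^\rho .$$
We may therefore take $N_b=\Pi_b(z_b^\rho)$.

If $N_b<M$, the further wait until the $M$-th arrival has the law of $\Gamma$, and we identify the two. If $\Gamma\le z_b^h$, then $\tau_b=z_b^\rho+\Gamma$, and
$$Y_b^\circ=z_b^h-\Gamma+M/\lambda .$$
The unknown quantity $z_b^\rho$ has cancelled.

Otherwise $\tau_b=z_b$. Given $\Gamma$, the $M-N_b-1$ intermediate arrivals are independent and uniform on an interval of length $\Gamma$. Each arrives before time $z_b$ with probability $z_b^h/\Gamma$, which gives the second formula in Step 3.

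Outside $\mathcal G$, draw the $\Pi_b$ independently of everything else. ∎

**Lemma 4.** *For each ball, with probability at least $1-3e^{-L}$,*
$$|Y_b^\circ-z_b|\le\frac\epsilon2\max\{z_b,1/L\}.\tag{1}$$

*Proof.* We have $Y_b^\circ-z_b=(\Pi_b(\tau_b)-\lambda\tau_b)/\lambda$. Put $\xi=\min\{\lambda z_b,2M\}$. By the Chernoff bound, $\lambda\tau_b\le\xi$ except with probability $e^{-M/4}\le e^{-L}$. Bernstein's maximal inequality for the Poisson process states that
$$\Pr\Big[\sup_{\lambda t\le\xi}|\Pi_b(t)-\lambda t|\ge a\Big]\le2\exp\Big(-\frac{a^2}{2\xi+2a/3}\Big).$$
For $a=2\sqrt{\xi L}+2L$, the right side is at most $2e^{-L}$. It remains to bound $a/\lambda$.

If $\eta\le1$, we use $\xi\le4\lambda\eta+10L$ to get
$$\frac a\lambda\le4\sqrt{\frac{\eta L}\lambda}+\frac{9L}\lambda\le\frac{0.49\,\epsilon}L .$$
If $\eta>1$, we use $\xi\le\lambda z_b$ and $\lambda\ge100L^3/\epsilon^2$ to get
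$$\frac a\lambda\le\frac{\epsilon\sqrt{z_b}}{5L}+\frac\epsilon{50L}\le\frac\epsilon2\max\{z_b,1/L\}.\qquad∎$$

**Proof of Theorem 1.** Call a ball *tall* if $z_b\ge1/(4L)$. Tall balls are almost surely live, because $v_i\le1$.

Define an ideal output as follows. In each bin, return the owner of the tall ball with the highest ideal score, breaking ties uniformly. If there is no tall ball, return the owner of the highest ball. This rule never looks at owners. By (★), the ideal output consists of exactly $k$ independent samples from $v$.

Now work on $\mathcal G$, where there are at most $4nkL^2$ live balls. A Poisson variable with mean at most $a$ reaches $2a+L$ with probability at most $e^{-L}$. So the event $Q>K$, and each event $N_b\ge M$, has probability at most $e^{-L}$. A tall ball fails to be a candidate only if $z_b^\rho>1/(8L)$ and $N_b=0$. This has probability at most $e^{-\lambda/(8L)}\le e^{-L}$.

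By a union bound, except with probability $O(nkL^22^{-L})\le\delta$, all of the following hold: the event $\mathcal G$, the conditions of Lemma 3, every tall ball is a candidate, and (1) holds for every live ball.

Assume this, and let $z^*\ge1/L$ be the greatest height in a bin. The ball of height $z^*$ scores at least $(1-\epsilon/2)z^*\ge3/(4L)$. A candidate that is not tall scores less than $1/(2L)$. Hence the actual output equals the ideal output, which proves (P1).

By (1), every score in the bin is within $\epsilon z^*/2$ of its height. So the selected ball $b$ has $z_b\ge(1-\epsilon)z^*$. Its owner $i$ satisfies $v_i/E_{ij}\ge z_b$, which proves (P2).

*Space.* A summary has $O(B+K)$ words, and $K$ has the stated size because $\eta=\tilde O(k/B)$.

*Time.* Building a summary takes time $\tilde O(n^++K)$. Merging takes time $O(dB+K)$, using a hash table, linear-time selection and alias tables.

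In decoding, each vote takes time $\tilde O(1)$ after one table of the weights $1/c$ is built. A ball with $z_b^h\ge1/(8L)$ has $x_b\le8kLh_i/F_i\le8kLv_i$, and its owner is in the head. These balls are found by scanning at most $B+8kL$ cells. So decoding takes time $\tilde O(B+K)$.

Finally, if $d\le\epsilon^{-2}$, choose $B=2L^2+\lceil k/(\epsilon\sqrt d)\rceil$. Then $dB+K=\tilde O(d+k\sqrt d/\epsilon)$. Otherwise choose $B=2L^2+1$, which gives $\tilde O(d+k/\epsilon^2)$. ∎

### 4.5 Our Method ExactGM

To get $q$ nodes right at once, we must resolve relative gaps as small as $1/q$. By Theorem 2, mergeable summaries of that accuracy need $\Omega(q)$ bits each when the dimension is large. ExactGM instead uses small heads and returns to the network for the few nodes with a close race.

First compute all $\ell_1$ norms from the sinks upward, and normalize. Each node $u$ then holds a probability vector
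$$v_u=\sum_{u'}R(u,u')\,v_{u'},$$
where $R$ is a transition matrix on the edges. Build alias tables for $R$. Set
$$L=\lceil C\ln(2nkW/\delta)\rceil,\qquad B=12L^2+\lceil q^{1/2}(r/W)^{1/4}\rceil,\qquad\Delta=3L/B\le\frac1{4L}.$$
We treat each register $j$ separately and write $z_u(i)=v_u(i)/E_{ij}$.

- **Step 1.** At a sink, set $h_u=z_u$ and $\ell_u=0$. At every other node, working upward, trim $\sum_{u'}R(u,u')h_{u'}$ into $h_u+\ell_u$. Store both parts in hash tables.
- **Step 2.** For a designated node $u$, the *contenders* are the indices in the support of $h_u$ whose entry is within $\Delta$ of the largest entry of $h_u$.
- **Step 3.** For $t=0,1,\dots,t^*=\lceil\log_2\sqrt{W/r}\,\rceil$, estimate $z_u(i)$ for each contender to within $g_t=2^{-t}\Delta$, using Lemma 5 below. If one estimate exceeds all the others by more than $2g_t$, return its index and stop.
- **Step 4.** If no round stops, compute $v_u$ by one pass down the network, in time $O(W)$, and return $\arg\max_iz_u(i)$.

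The residual $\rho_u=z_u-h_u$ satisfies
$$\rho_u=\ell_u+\sum_{u'}R(u,u')\rho_{u'},\tag{2}$$
so it is flat.

The variables $\min\{z_u(i),1\}$ are independent over $i$ and lie in $[0,1]$. Their sum has mean at most $\sum_iv_u(i)(2+\ln(1/v_u(i)))\le2+\ln n\le L$, so it exceeds $3L$ with probability at most $e^{-L}$. Also, $\max_iz_u(i)<1/L$ with probability $e^{-L}$.

Assume that neither event occurs at any node. Then Lemma 2 gives $\|\rho_u\|_\infty\le\Delta$ at *every* node.

**Lemma 5.** *Under this assumption, $z_u(i)$ can be estimated to within $g_t$, with failure probability at most $e^{-L}$, in time $O(Lr4^t)$. For $t=0$, the value $h_u(i)$ suffices.*

*Proof.* Run the walk $u=u_0,u_1,\dots$ given by $R$ until it reaches a sink, and let $Z=\sum_a\ell_{u_a}(i)$. By (2), $\mathbb EZ=\rho_u(i)$. By the Markov property,
$$\mathbb EZ^2\le2\,\mathbb E\sum_a\ell_{u_a}(i)\sum_{a'\ge a}\ell_{u_{a'}}(i)=2\,\mathbb E\sum_a\ell_{u_a}(i)\,\rho_{u_a}(i)\le2\Delta^2 .$$
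The median of $O(L)$ averages, each over $O(4^t)$ walks, therefore estimates $\rho_u(i)$ to within $2^{-t}\Delta$ with the stated probability. Add $h_u(i)$. ∎

**Proof of Theorem 3.** Call a run *good* if the assumption above holds and all estimates are accurate. For large $C$, a run is bad with probability at most $\delta$. Since the worst-case work is polynomial, bad runs also contribute only $O(1)$ to the expected time.

Consider a good run, and let $z^*=\max_iz_u(i)\ge1/L$. The true winner has head entry at least $z^*-\Delta>0$, and no head entry exceeds $z^*$. So it is a contender. Every contender has $z_u(i)\ge z^*-2\Delta\ge1/(2L)$, so there are at most $6L^2$ contenders. Accurate estimates cannot stop Step 3 at a wrong index. The output is therefore exact.

Let $\gamma$ be the difference between the two largest entries of $z_u$. Round $t$ stops if $\gamma>4g_t$. If $\gamma\le y<1/L$ in a good run, then $v_u$ has two $(Ly)$-winners. So Lemma 1 gives, for every $y>0$,
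$$\Pr[\text{the run is good and }\gamma\le y]\le Ly .$$
Round $t\ge1$ is thus reached in a good run with probability at most $8Lg_t$, and Step 4 with probability at most $4Lg_{t^*}$. The expected cost of these rounds and of Step 4, for one node, is
$$\tilde O\Big(\sum_{t=1}^{t^*}2^{-t}\Delta\cdot r4^t+2^{-t^*}\Delta W\Big)=\tilde O\big(\Delta\sqrt{rW}\big).$$

Steps 1 and 2 and round $0$ cost $O(WB)$ in total. One register therefore costs
$$\tilde O\big(WB+q\sqrt{rW}/B\big)=\tilde O\big(W+W^{3/4}q^{1/2}r^{1/4}\big).\qquad∎$$

## 5 Evaluation

Our evaluation is analytical, and we report no experiments. We first prove that SumGM is optimal and then turn to the two applications.

### 5.1 Lower Bound

The argument has three parts. A merge that reads few bits leaves most coordinates of the sum uncertain. A later vector $y$ can make any block of coordinates decisive. The uncertainty then changes too many registers.

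**Proof of Theorem 2.** Put
$$\kappa=\frac1{1000\epsilon},\qquad D=\min\{d,\lfloor\kappa^2\rfloor\},\qquad G=\lfloor\kappa/\sqrt D\rfloor\ge1,\qquad\omega=DG .$$

*The instance.* We use a special element $0$ and $G$ blocks of $k$ elements each. The first $D$ vectors have independent fair bits $x_a^t$ on the blocks, and all other input entries are zero. Let $X_a=\sum_tx_a^t\in[0,D]$.

Independently, $y$ has weight $\omega$ on every element of a uniformly random block, and a weight $U$ on element $0$ that is uniform in $[k\omega,4k\omega]$. Its other entries are zero.

*Witnesses.* An element $a$ of a block $I$ is a *witness* for register $j$ if the following three conditions hold:

- $E_{lj}>2E_{aj}$ for all other $l\in I$;
- $E_{lj}>E_{aj}/G$ for all $l$ in the other blocks;
- $kE_{aj}\le E_{0j}\le2kE_{aj}$.

Each block has at most one witness for each register. Let $\beta=2k-1+k(G-1)/G\le3k$. Integrating over $E_{aj}$ shows that $a$ is a witness for $j$ with probability
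$$\frac1{\beta+k}-\frac1{\beta+2k}\ge\frac1{20k}.$$
Let $\mathcal W$ be the set of elements that are a witness for some register. The registers are independent, so
$$\mathbb E|\mathcal W|\ge Gk(1-e^{-1/20})\ge Gk/21 .$$

Suppose that $y$ selects $I$ and that $a\in I$ is a witness for $j$. Other elements of $I$ have weight at most $2\omega$, and elements of other blocks have weight at most $\omega/G$. So $a$ beats all of them, whatever $X$ is. Element $0$ wins exactly when
$$U>(\omega+X_a)E_{0j}/E_{aj},$$
and this threshold lies in $[k\omega,4k\omega]$. Hence, for any two possible sums $X$ and $X'$,
$$\Pr_U\big[s_j(X+y)\ne s_j(X'+y)\big]\ge\frac{|X_a-X_a'|}{3\omega}.\tag{3}$$

*What the merge must learn.* Let $\mathcal R$ be all the randomness of the algorithm, and let $\sigma$ be the sequence of bits read by the merge. Given $(\mathcal R,\sigma)$, draw an independent copy $x'$ of the input, with sum $X'$.

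The output depends only on $(\mathcal R,\sigma,y)$, and it is as accurate for $x'$ as for $x$. So the sketches of $X+y$ and $X'+y$ differ in at most $2\epsilon k$ registers in expectation. Distinct witnesses in one block belong to distinct registers. Averaging (3) over the block selected by $y$ gives
$$\mathbb E\sum_{a\in\mathcal W}|X_a-X_a'|\le6\epsilon kG\omega.\tag{4}$$

*What the merge can learn.* Given $\mathcal R$, the inputs consistent with $\sigma$ form a product set. So the $D$ vectors remain independent given $(\mathcal R,\sigma)$. Let $p_{ta}=\Pr[x_a^t=1\mid\mathcal R,\sigma]$, and let $H$ be the binary entropy function. The input bits are independent and the transcripts are prefix-free, so
$$\mathbb E\sum_{t,a}\big(1-H(p_{ta})\big)\le I(x;\sigma\mid\mathcal R)\le T.\tag{5}$$

Given $(\mathcal R,\sigma)$, the difference $X_a-X_a'$ is a sum of $D$ independent symmetric variables in $\{0,\pm1\}$. By Pinsker's inequality, the $t$-th is nonzero with probability
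$$2p_{ta}(1-p_{ta})\ge\tfrac12-\big(1-H(p_{ta})\big).$$
A sum of $Z\le D$ fair signs has expected absolute value at least $\sqrt{Z/3}\ge Z/\sqrt{3D}$, by Hölder's inequality applied to its second and fourth moments. Since $\mathcal W$ is determined by $\mathcal R$, inequality (5) gives
$$\mathbb E\sum_{a\in\mathcal W}|X_a-X_a'|\ge\frac{DGk/42-T}{\sqrt{3D}}.\tag{6}$$

Combining (4) and (6), and using $\epsilon G\sqrt D\le10^{-3}$, we obtain
$$T\ge DGk\Big(\frac1{42}-6\sqrt3\,\epsilon G\sqrt D\Big)\ge\frac{DGk}{84}.$$
Finally, $DG\ge\kappa\sqrt D/2$ and $\sqrt D\ge\min\{\sqrt d,\kappa\}/\sqrt2$. ∎

### 5.2 Similarity Estimation on Streams

**Corollary 1.** *For a stream of increments $v_i\leftarrow v_i+c$ with $c\ge0$, an $(\epsilon,\delta)$-sketch of the current vector can be produced from $\tilde O(k/\epsilon)$ words, with $\tilde O(1)$ amortized time per increment. If $\delta\le\epsilon\le1/2000$ and $n>k/\epsilon$, every one-pass algorithm for this task needs $\Omega(k/\epsilon)$ bits.*

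*Proof.* Choose $B=2L^2+\lceil k/\epsilon\rceil$. Buffer $B$ increments, summarize the buffer, and merge it into the running summary. Each batch takes time $\tilde O(B)$. For the lower bound, each register is wrong with probability at most $2\epsilon$ by Lemma 1. Apply Theorem 2 with $d=1$, taking the memory state as the stored string. ∎

### 5.3 Graph Embedding

Let $P$ be the transition matrix of a weighted directed graph with $n$ nodes and $m$ edges, where $n\le m\le n^2$. Given $r\ge1$ and coefficients $\alpha_0,\dots,\alpha_r\ge0$, not all zero, let $\pi_u$ be row $u$ of $\sum_t\alpha_tP^t$.

**Corollary 2.** *The vectors $\pi_u$ of all nodes can be sketched as follows.*

1. *Their $(\epsilon,\delta)$-sketches can be computed in time*
$$\tilde O\Big(r\Big(m+k\min\Big\{\frac{\sqrt{mn}}\epsilon,\frac n{\epsilon^2}\Big\}\Big)\Big).$$
2. *Their true Gumbel-Max sketches can be computed, all correct with probability at least $1-\delta$, in time $\tilde O(rk\,m^{3/4}n^{1/2})$.*

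*Proof.* Let $e_u$ be the basis vector of node $u$. Define
$$v_u^{(r)}=\alpha_re_u,\qquad v_u^{(t)}=\alpha_te_u+\sum_{u'}P_{uu'}v_{u'}^{(t+1)}.$$
Then $\pi_u=v_u^{(0)}$. After zero vectors are discarded, this is a sum network with $O(rn)$ nodes, $O(rm)$ edges and depth $O(r)$.

Running SumGM on it and decoding takes time $\tilde O(r(mB+nK))$. Choosing $B$ for $d=m/n$ proves item 1. For item 2, apply Theorem 3 with $q=n$, and note that $m\le m^{3/4}n^{1/2}$. ∎

Personalized PageRank with restart probability $\alpha$ is the infinite series with $\alpha_t=\alpha(1-\alpha)^t$. If $0\le v'\le v$ and $\|v\|_1=1$, the formula for $\mathcal J$ gives $\mathcal J(v',v)\ge\|v'\|_1$. Cutting the series at $r$ therefore changes some register of some node with probability at most $nk(1-\alpha)^{r+1}$.

Taking $r=O(\alpha^{-1}\log(nk/\delta))$, we obtain the exact Gumbel-Max sketches of all $n$ personalized PageRank vectors in time $\tilde O(k\,m^{3/4}n^{1/2}/\alpha)$. For $m=O(n)$ this is $\tilde O(k\,n^{5/4}/\alpha)$.

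## 6 Conclusions and Future Work

We determined, up to logarithmic factors, the cost of adding Gumbel-Max sketches, and showed that it can be met without biasing the samples. FastGM's additive dependence on the input size and on $k$ therefore extends to streams and to high-order graph proximities. We also showed that the exact sketches of all nodes can be found in less time than it takes to write down the proximities, on sparse graphs with moderate $k$ and $r$.

Theorem 2 is a lower bound for merging, not for arbitrary graph algorithms. We do not know whether the exponent $5/4$ in the exact algorithm can be lowered. It also remains to reduce the logarithmic factors, which we did not optimize, and to test both methods in practice.

## References

[1] Y. Qi, P. Wang, Y. Zhang, J. Zhao, G. Tian, X. Guan. Fast generating a large number of Gumbel-Max variables. WWW 2020.

[2] Y. Zhang, P. Wang, Y. Qi, K. Cheng, J. Zhao, G. Tian, X. Guan. Fast Gumbel-Max sketch and its applications. arXiv:2302.05176.

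[3] R. Moulton, Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. ICDM 2018.

[4] O. Ertl. ProbMinHash: a class of locality-sensitive hash algorithms for the (probability) Jaccard similarity. arXiv:1911.00675.

[5] T. Christiani. DartMinHash: fast sketching for weighted sets. arXiv:2005.11547.

[6] D. Yang, P. Rosso, B. Li, P. Cudré-Mauroux. NodeSketch: highly-efficient graph embeddings via recursive sketching. KDD 2019.

[7] D. Yang, B. Li, L. Rettig, P. Cudré-Mauroux. HistoSketch: fast similarity-preserving sketching of streaming histograms with concept drift. ICDM 2017.

[8] K. Kutzkov. COLOGNE: coordinated local graph neighborhood sampling, arXiv:2102.04770; and LoNe Sampler: graph node embeddings by coordinated local neighborhood sampling, arXiv:2211.15114.

[9] E. Cohen, R. Pagh, D. Woodruff. WOR and $p$'s: sketches for $\ell_p$-sampling without replacement. arXiv:2007.06744.

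[10] R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018.

[11] D. Woodruff, S. Zhou. Fast perfect $L_2$ sampling. arXiv:2610.38860.

[12] J. Misra, D. Gries. Finding repeated elements. Science of Computer Programming, 1982.

[13] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. PODS 2012.

[14] R. Berinde, P. Indyk, G. Cormode, M. Strauss. Space-optimal heavy hitters with strong error bounds. ACM TODS, 2010.

[15] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[16] P. Gibbons, Y. Matias. New sampling-based summary statistics for improving approximate query answers. SIGMOD 1998.

[17] D. Fogaras, B. Rácz, K. Csalogány, T. Sarlós. Towards scaling fully personalized PageRank. Internet Mathematics, 2005.

[18] P. Lofgren, S. Banerjee, A. Goel. Personalized PageRank estimation and search: a bidirectional approach. WSDM 2016.

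[19] Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS 2012.

[20] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012.

[21] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.

[22] E. Cohen, D. Lewis. Approximating matrix multiplication for pattern recognition tasks. Journal of Algorithms, 1999.
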